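# One-third, One-seventh, One-fifteenth: Time Scaling Classes of a Linear Softmax Head under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head that learns a peaked distribution has been predicted to lower its loss as $\tau^{-1/3}$ in training time $\tau$. We determine which other exponents are possible. We study population gradient flow for a linear softmax head with finitely many tokens, all of which occur. The inputs have dimension at least two and a continuous, positive, exponentially decaying density, such as a Gaussian. The teacher is otherwise arbitrary. We prove that the excess loss either decays exponentially or is asymptotic to $c\,\tau^{-1/(2^{k+1}-1)}$, where $k\ge1$ is the depth of a token hierarchy determined by the teacher. Thus $1/3$ is the fastest power law, and the next is $1/7$. Random decision trees realize every $k$ in high enough dimension. For $k\ge2$, tuning the temperature after training gains at most a constant factor. For $k\ge3$, no optimizer with bounded steps reaches the exponent $1/3$. For hard labels that can be fitted to arbitrarily small loss, the best hierarchical softmax with $d$ levels replaces $k$ by $\lceil k/d\rceil$.

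## 1. Introduction

The cost of pre-training a language model depends on the exponent with which its loss falls (Kaplan et al., 2020; Hoffmann et al., 2022). Liu et al. (2026a) proposed that this exponent comes from softmax and cross-entropy. In their theory, the student points along the teacher and only its inverse temperature $\beta$ changes. For a peaked target the loss is of order $1/\beta$, so gradient flow gives $\beta\sim\tau^{1/3}$ and a loss of order $\tau^{-1/3}$.

That work leaves open where this universality class ends. It also suggests three routes to faster training: better optimizers, stopping early and tuning the temperature, and using the token hierarchy. These suggestions lead to one question.

> **Q: Which exponents can a softmax head have?**
> As the teacher ranges over all conditional distributions, which loss exponents occur, and how far can they be improved?

We answer it for a linear head trained by population gradient flow, under the assumptions of Section 2. The exponent is set by how the teacher's decision boundaries meet. When one boundary ends on another, sharpening the first bends the second. The student then needs **several temperatures**, and their relative growth rates force the exponent into a discrete set.

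Section 2 defines the model and gives a three-token example. Section 3 classifies all teachers, and Section 4 bounds the three routes to faster training. Sections 5 and 6 cover related works and limitations. All results are proved in the appendices.

> **Our contributions, in this model**
> - The excess loss decays exponentially or has one of the exponents $1/3,1/7,1/15,\dots$. We identify the exponent and the leading coefficient of the power law for every teacher.
> - The slower laws also occur in the intermediate regime of suitably chosen finite-temperature teachers with the student's architecture.
> - We give tight limits on bounded-step optimizers, on temperature tuning in the slower classes, and on hierarchical heads for hard labels.

## 2. Toy Model

There are $n\ge2$ tokens, and the input $x$ lies in $\mathbb R^m$ with $m\ge2$. Its density $\varphi$ is continuous and satisfies
$$0<\varphi(x)\le Ce^{-c|x|}\quad\text{for all }x.$$
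Every nondegenerate Gaussian qualifies. We write $\langle\cdot\rangle$ for the average over $x$.

The teacher is any measurable probability vector $p(x)\in\mathbb R^n$ with $\langle p_i\rangle>0$ for every token $i$. The student has a weight $W\in\mathbb R^{n\times m}$ with rows $w_i$, and outputs $q(x)=\mathrm{Softmax}(Wx)$. Its loss and excess loss are
$$L(W)=\Big\langle-\sum_ip_i\ln q_i\Big\rangle,\qquad E(W)=L(W)-\inf L.$$
Training follows
$$\frac{\mathrm dW}{\mathrm d\tau}=-\nabla L(W)$$
from any initial weight. These assumptions hold throughout.

We use the Frobenius norm $\|W\|$. The notation $f\asymp g$ means that $f/g$ stays between positive constants, and from here on $f\sim g$ means $f/g\to1$. Constants may depend on $p$, $\varphi$ and the initialization.

Consider standard Gaussian inputs in the plane and three tokens. The teacher outputs token 1 if $x_1<0$. Otherwise it outputs token 2 if $x_2>0$ and token 3 if $x_2<0$. Its decision boundaries form a T.

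A heuristic calculation shows the difficulty. Take the logits $(-ax_1,\ bx_2/2,\ -bx_2/2)$ with $a\gg b\gg1$. The boundary between tokens 2 and 3 costs about $1/b$. The boundary of token 1 is bent through an angle of order $b/a$. Inputs in the resulting wedges have loss of order $b$, so
$$L\approx \frac{c}{b}+\frac{c'b^2}{a}.$$
The best $b$ is of order $a^{1/3}$, which leaves a loss of order $a^{-1/3}$. Gradient flow in $a$ then gives $a\asymp\tau^{3/7}$. Appendix B.1 proves the conclusion and computes the coefficient.

> **Result 1: Three tokens give one-seventh scaling**
> For this teacher,
> $$L(W(\tau))\sim\frac67\left[\Big(\frac{7}{16\sqrt{2\pi}}\Big)^2\Big(\frac{7\pi^2}{48\sqrt{2\pi}}\Big)^4\right]^{1/7}\tau^{-1/7}\approx0.379\,\tau^{-1/7}.$$

## 3. Toy Model Analysis

To treat a general teacher, we ask which tokens can be separated using a single temperature.

> **Key concepts**
> - A **splitter** of a token set $S$ is a matrix with rows $(a_i)_{i\in S}$ such that $p_i(x)\,(a_i-a_j)\cdot x\ge0$ almost everywhere, for all $i,j\in S$. Among the tokens of $S$, it gives a largest logit to each one that the teacher can output. The splitters form a closed convex cone $\mathcal C(S)$.
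> - Two tokens of $S$ are equivalent if their rows agree in every splitter of $S$. If there are several equivalence classes, they are the **children** of $S$. Otherwise $S$ is a **leaf**.
> - Starting from the whole vocabulary gives the **splitting tree**. Its height, counted in edges, is the teacher's **depth** $k$, with $0\le k\le n-1$.

This recursion adapts the regularity tree of Jaume and Rote (2013) from polyhedral subdivisions to teachers. It depends only on the sets $\{p_i>0\}$.

A teacher with all probabilities positive has depth zero. The zero-temperature teacher $\arg\max_i(\hat Wx)_i$ of Liu et al. (2026a) has depth one whenever every token occurs, because $\hat W$ is a splitter with distinct rows. The teacher of Result 1 has depth two. A leaf may contain several tokens, so teachers with positive entropy and teachers that the student cannot fit are included.

Write
$$N_k=2^k-1,\qquad \alpha_k=\frac1{2^{k+1}-1},\qquad \rho_k=N_k\alpha_k=\frac{1-\alpha_k}{2}.$$
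The spread $\Delta_S=\max_{i,j\in S}|w_i-w_j|$ acts as the student's inverse temperature inside $S$. Our main estimate, Lemma 3, says that every weight with $E(W)\le1$ satisfies
$$(1+\Delta_S)\,E(W)\ \ge\ c\,(1+\Delta_T)^2\qquad\text{whenever $T$ is a child of $S$}.\tag{1}$$
No choice of weights can cancel the bending on all boundaries at once. Such a cancellation would produce a splitter of $S$ that separates equivalent tokens.

To reach excess loss $\varepsilon$, the spreads along a longest branch must therefore be at least of order $\varepsilon^{-1},\varepsilon^{-3},\varepsilon^{-7},\dots$. An explicit construction matches these orders (Appendices A.2 and A.3).

> **Result 2: Loss at a given norm**
> For a teacher of depth $k\ge1$ and all $R\ge1$,
> $$\min_{\|W\|\le R}E(W)\asymp R^{-1/(2^k-1)}.$$

We next rescale each level of the tree by its own temperature. The rescaled loss, with a quadratic penalty, reduces to a finite-dimensional convex problem built from integrals over the decision boundaries. We call its value $\Gamma$ and give the formula in Equation (6). Comparison with this problem determines the dynamics without an alignment ansatz (Appendix A.4).

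> **Result 3: All time scaling classes**
> If $k=0$, then $E(W(\tau))\le Ce^{-c\tau}$. If $k\ge1$, then $0<\Gamma<\infty$ and
> $$E(W(\tau))\sim(1-\alpha_k)\,\Gamma\,\tau^{-\alpha_k},\qquad \tau^{-\rho_k}W(\tau)\to X_\infty,$$
> where $X_\infty$ is a nonzero splitter of the vocabulary. Neither $\Gamma$ nor $X_\infty$ depends on the initialization. Moreover,
> $$\frac{\|W(\tau)\|^2}{\tau\,E(W(\tau))}\ \longrightarrow\ \frac{2^{k+1}-1}{(2^k-1)^2}.$$

The one-third law thus holds exactly at depth one. No teacher gives a faster power law or an exponent strictly between $1/7$ and $1/3$. The input density can change $\Gamma$, but it changes neither the exponents nor the last ratio.

Every class occurs, and the slower classes are typical for hierarchical teachers. A *random decision-tree teacher* is a fixed binary tree whose leaves are the tokens. Each internal node $S$ has an independent standard Gaussian vector $u_S$ and routes $x$ by the sign of $u_S\cdot x$. This is the zero-temperature limit of a randomly initialized hierarchical softmax. Appendix B proves the following.

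> **Result 4: Teachers in every class**
> **(a)** A random decision-tree teacher of height $k\ge1$ in dimension $m\ge\max(k,3)$ has depth $k$ almost surely. For a balanced tree with $n=2^k$ tokens, the loss exponent is $1/(2n-1)$.
>
> **(b)** Fix a teacher of depth $k\ge1$. For every large $\tau^*$ there is a matrix $W^*\in\mathbb R^{n\times m}$, with $\|W^*\|\asymp(\tau^*)^{\rho_k}$, such that a student trained from zero on $\mathrm{Softmax}(W^*x)$ has
> $$\mathrm{KL}\asymp\tau^{-\alpha_k},\qquad\|W(\tau)\|\asymp\tau^{\rho_k}\qquad\text{for }C\le\tau\le c\,\tau^*.$$
> All constants are independent of $\tau^*$.

The window in (b) starts at a student norm of constant order and ends at a constant fraction of the teacher's norm. This is the intermediate regime of Liu et al. (2026a). Their teacher keeps one random direction as its norm grows, whereas the direction of ours changes with $\tau^*$. Matching architectures therefore do not suffice for one-third scaling in this regime.

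## 4. Limits on Faster Training

We now return to the three proposed improvements. Result 2 holds for every weight, so it constrains any optimizer whose steps are bounded. This covers sign, normalized and orthogonalized updates with bounded learning rates. Equation (1) constrains temperature tuning, because multiplying the weight by a large factor also raises the cost of bending.

A hierarchical softmax (Morin and Bengio, 2005) avoids some of this bending. It places the tokens at the leaves of a tree and gives each internal node its own linear softmax over two or more children. The probability of a token is the product along its path. We say that the head has $d$ levels if its tree has height at most $d$. Appendix C proves the following.

> **Result 5: How far the exponent can be improved**
> **(a) Optimizers.** Let $k\ge1$. Every sequence of weights with bounded increments satisfies $E(W_t)\ge c\,t^{-1/(2^k-1)}$ for $t\ge1$. Gradient flow run at unit speed attains this order.
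>
> **(b) Temperature tuning.** Let $k\ge2$. Along gradient flow, $\inf_{\lambda>0}E(\lambda W(\tau))\asymp\tau^{-\alpha_k}$ as $\tau\to\infty$.
>
> **(c) Token hierarchy.** Suppose the teacher is one-hot, has depth $k\ge1$, and satisfies $\inf L=0$. Put $r=\lceil k/d\rceil$. Under gradient flow, every hierarchical softmax with $d$ levels has loss at least $c\,\tau^{-\alpha_r}$ for $\tau\ge1$. Some such head has loss $\asymp\tau^{-\alpha_r}$.

In the setting of (c), a token hierarchy can restore the one-third law but cannot improve on it. Restoring it takes exactly $k$ levels.

## 5. Related Works

Liu et al. (2026a) derived the exponent $1/3$ under the aligned student ansatz. They noted that other classes could arise if the density of logit gaps vanishes at zero. Our classes arise with inputs that have positive density on every decision boundary.

Kühn et al. (2026) analyzed online SGD with an orthonormal linear teacher, in a permutation-symmetric high-dimensional limit. They located the loss in boundary layers and computed its local form, which is $\pi^2/6$ plus a quadratic misalignment term. We use the same local integral at the lowest level of the tree. Lee et al. (2026) compared optimizers on linear hard-label teachers and found a tuned data exponent of $1/3$. Liu et al. (2026b) extended the aligned analysis to softmax functions inside a network. Tsiolis et al. (2026) obtained scaling laws from the sequential learning of many classes. To our knowledge, no earlier work classifies the exponents over all teachers.

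On finite datasets, Soudry et al. (2018) described the divergence of the weights, and Ji and Telgarsky (2019) decomposed the data into a separable part and a strongly convex part. Our leaves play the role of the latter. Ji et al. (2020) compared gradient descent with the regularization path, an idea we also use. Dudík et al. (2022) developed a general theory of minimizers at infinity that involve several ordered directions.

The recursive use of finest regular coarsenings is due to Jaume and Rote (2013). Repeated squaring is familiar from Khachiyan's example of large solutions in semidefinite programming (see Pataki and Touzov, 2024) and from the error bounds of Sturm (2000). Our contribution is to show that cross-entropy forces such an inequality on every edge of the splitting tree, and that these inequalities determine the training exponent. Appendix A.3 follows the standard pattern of Γ-convergence (Braides, 2002).

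## 6. Discussion

In this model, $1/3$ is the first and fastest member of a discrete family of exponents. The family is unchanged by the input density and by the values of the teacher's nonzero probabilities. The number of nested temperatures selects the member.

The results concern fixed inputs and a fixed finite vocabulary. Apart from the bounds that hold for every weight, they do not cover gradient noise. They are asymptotic, and for large $k$ the limiting law may set in very late. We have run no language-model experiments. A network that learns its hidden states can change how the boundaries meet, so it would be useful to know whether feature learning lowers the depth seen by the head.

## Appendix A. Theoretical Analysis

For use in Appendix C, we prove Results 2 and 3 slightly more generally. We allow $p_i\ge0$ with $\sum_ip_i=\mathbf 1_K$, where $K$ is a nonempty open convex polyhedral cone. The main text is the case $K=\mathbb R^m$.

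We write $\mathrm{sp}(t)=\ln(1+e^t)$. A matrix is *centered* if its rows sum to zero. The loss is convex with Lipschitz gradient, so the flow exists for all time.

### A.1 Cells and Walls

Let $S$ be an internal node. Each splitter of $S$ has a single row $a_T$ on each child $T$. Call it *strict* if these rows are distinct.

If a splitter has $a_i\ne a_j$, then $(a_i-a_j)\cdot x>0$ almost everywhere on $\{p_i>0\}$, a set of positive measure. Adding another splitter preserves this inequality. Hence strict splitters exist, and a strict splitter plus any splitter is strict.

Give the root the cell $K$. Given the cell $K_S$ and a strict splitter of $S$, define
$$K_T=\{x\in K_S:\ a_T\cdot x>a_{T'}\cdot x\text{ for all other children }T'\}.$$
Ties have measure zero, so induction gives
$$\sum_{i\in T}p_i=\mathbf 1_{K_T}\quad\text{almost everywhere}.$$
Each cell is therefore a nonempty open convex polyhedral cone, and its closure is given by the corresponding weak inequalities. It does not depend on the chosen strict splitter, since open convex sets that agree almost everywhere are equal.

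If $\overline K_T\cap\overline K_{T'}$ has dimension $m-1$, its relative interior $F$ is a *wall* of $S$. Fix an order $(T,T')$ for each wall, and let $\nu$ be its unit normal pointing into $K_T$. We use three facts.

1. By convexity, a small ball about $z\in F$ is cut by $F$ into a half-ball in $K_T$ and a half-ball in $K_{T'}$. Let $\delta(z)\in(0,1]$ be the largest such radius not exceeding one. It is continuous in $z$. In particular, distinct walls of $S$ are disjoint.
2. Almost every segment with endpoints in $K_S$ changes cells finitely often, and only by crossing walls. Indeed, all other tie points lie in finitely many subspaces of codimension at least two. Hence $S$ has at least one wall.
3. For $U\in\mathcal C(S)$, the function $(U_T-U_{T'})\cdot x$ is nonnegative on $K_T$ and nonpositive on $K_{T'}$. Thus $U_T-U_{T'}=\kappa_F(U)\,\nu$ with $\kappa_F(U)\ge0$.

For any node $S$, let $\bar w_S$ be the mean of its rows and set
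$$h_S(x)=\ln\sum_{i\in S}e^{w_i\cdot x},\qquad L_S=\Big\langle\sum_{i\in S}p_i\,(h_S-w_i\cdot x)\Big\rangle,$$
$$r_S=\Big\langle\sum_{i\in S}p_i\,\big(\max_{j\in S}w_j\cdot x-w_i\cdot x\big)\Big\rangle.$$
Then $0\le r_S\le L_S$, and both are unchanged by a common shift of the rows. The function $r_S$ is continuous, positively homogeneous, and zero exactly on $\mathcal C(S)$.

For internal $S$, summing over its children gives
$$L_S=G_S+\sum_TL_T,\qquad G_S=\sum_T\int_{K_T}(h_S-h_T)\,\varphi\,\mathrm dx\ge0.$$
The integrand obeys
$$\max_{T'\ne T}\mathrm{sp}(h_{T'}-h_T)\ \le\ h_S-h_T\ \le\ \sum_{T'\ne T}\mathrm{sp}(h_{T'}-h_T).\tag{2}$$

**Lemma 1.** *Let $S$ be a leaf. On centered matrices, $L_S$ has compact sublevel sets, a positive definite Hessian, and a unique minimizer $B^S$.*

*Proof.* A leaf with one token is trivial. Otherwise, the only centered splitter is zero, so homogeneity gives $L_S\ge r_S\ge c\|W\|$ on centered matrices. The second derivative in direction $V$ is the integral over $K_S$, against $\varphi$, of the variance of $V_i\cdot x$ under the softmax on $S$. It is positive unless all rows of $V$ agree. ∎

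Put $L_\infty=\sum_{S\text{ leaf}}L_S(B^S)$. Then
$$L-L_\infty=\sum_{S\text{ internal}}G_S+\sum_{S\text{ leaf}}\big(L_S-L_S(B^S)\big),\tag{3}$$
and all terms are nonnegative. We write $E=L-L_\infty$ below. This agrees with the main text, because $L_\infty=\inf L$ by Lemma 1 when $k=0$ and by Lemma 4 when $k\ge1$.

### A.2 Norm Lower Bound

For a wall $F$ between $T$ and $T'$, write $f_F=h_T-h_{T'}$.

**Lemma 2.** *For each internal node $S$ there is a function $0<\omega\le C\varphi$ on its walls such that, for every $W$,*
$$(1+\Delta_S)\,G_S\ge\sum_F\int_F(1+f_F^2)\,\omega\,\mathrm dz.$$

*Proof.* The gradient of $h_T$ is a convex combination of the rows in $T$. Hence $f_F$ is $\Delta_S$-Lipschitz, and $y:=|f_F(z)|\le\ln n+\Delta_S|z|$. Set
$$\theta(z)=\frac{\delta(z)}{2(1+\ln n+|z|)},\qquad t_0=\theta(z)\,\frac{1+y}{1+\Delta_S}.$$
Then $t_0<\delta(z)$ and $\Delta_St_0\le(1+y)/2$.

Move from $z$ along the normal, into $K_{T'}$ if $f_F(z)\ge0$ and into $K_T$ otherwise. Up to distance $t_0$, Equation (2) bounds the integrand of $G_S$ below by
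$$\mathrm{sp}\big((y-1)/2\big)\ge\ln2+\frac{y-1}4\ge\frac{1+y}4.$$
Integrating along these normal segments gives
$$G_S\ge\int_F\frac{(1+y)^2}{4(1+\Delta_S)}\,\theta(z)\min_{|t|\le1}\varphi(z+t\nu)\,\mathrm dz.$$
Average this inequality over the finitely many walls. ∎

Let $\mathcal H_S=\bigoplus_FL^2(F,\omega)$. A *linear trace* is an element of the form $\big((v_T-v_{T'})\cdot z\big)_F$, with one vector $v_T$ for each child. Linear traces form a finite-dimensional, hence closed, subspace. Convergence within this subspace implies pointwise convergence on every wall.

**Lemma 3.** *There is $c>0$ such that every $W$ with $E(W)\le1$ and every internal node $S$ satisfy*
$$(1+\Delta_S)\,G_S\ge c\,\Big(1+\max_{T\text{ child of }S}\Delta_T\Big)^2.$$

*Proof.* Put $D=1+\max_T\Delta_T$. Suppose that $(1+\Delta_S)G_S/D^2\to0$ along a sequence with $E\le1$. Lemma 2 then gives $D\to\infty$ and $(f_F/D)_F\to0$ in $\mathcal H_S$.

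*Step 1: limits inside the children.* Along a subsequence, $(w_i-\bar w_T)/D\to V_i$ for each child $T$ and each $i\in T$. On some child, $V$ has spread one. Since $r_T(W)\le L_\infty+1$, homogeneity gives $r_T(V)=0$. So $V$ restricts to a splitter of every child.

*Step 2: agreement on the walls.* We have
$$\frac{h_T(z)-\bar w_T\cdot z}{D}\to\max_{i\in T}V_i\cdot z,$$
and the left side is bounded by $C(1+|z|)$ in absolute value. The convergence therefore also holds in $L^2(F,\omega)$. It follows that the linear traces of $(\bar w_T/D)_T$ converge. Their limit is the linear trace of some $(v_T)$. Since $f_F/D\to0$, the functions
$$g_T(x)=\max_{i\in T}(V_i+v_T)\cdot x$$
satisfy $g_T=g_{T'}$ on every wall between $T$ and $T'$.

*Step 3: gluing.* Let $M$ be a common Lipschitz constant of the $g_T$. Take any two children $T,T'$. Following a segment that changes cells only at walls gives
$$|g_T(x)-g_{T'}(y)|\le M|x-y|$$
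for almost all $(x,y)\in K_T\times K_{T'}$, and then for all such pairs by continuity. Hence
$$g_{T'}(x)-g_T(x)\le2M\operatorname{dist}(x,K_{T'})\qquad(x\in K_T).$$

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron $\{y:Ay\le b\}$ is at most a constant, depending only on $A$, times the point's largest constraint violation. Describe $\overline K_{T'}$ by the constraints of $\overline K_S$ and a fixed strict splitter $(a_T)$. For $x\in K_T$ the largest violation is $(a_T-a_{T'})\cdot x$. So for a large enough $\lambda$,
$$g_T(x)+\lambda a_T\cdot x\ \ge\ g_{T'}(x)+\lambda a_{T'}\cdot x\qquad\text{for all }T,T'\text{ and }x\in K_T.$$

Now let $i\in T$. Almost every $x$ with $p_i(x)>0$ lies in $K_T$ and, by Step 1, satisfies $(V_i+v_T)\cdot x=g_T(x)$. The rows $V_i+v_T+\lambda a_T$ therefore form a splitter of $S$. This splitter is not constant on the child where $V$ has spread one, which contradicts the definition of the children. ∎

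Since $G_S\le E$, Equation (1) follows. Take a longest branch $S_0\subset S_1\subset\dots\subset S_k$, from a leaf to the root. Using $N_0=0$ and $N_j=2N_{j-1}+1$, induction gives
$$1+\Delta_{S_j}\ge c\,E(W)^{-N_j}\qquad\text{whenever }E(W)\le1.\tag{4}$$
As $\Delta_{S_k}\le2\|W\|$, we obtain $E(W)\ge c(1+\|W\|)^{-1/N_k}$ for every $W$. This is the lower bound in Result 2.

### A.3 Low Temperature Expansion

Let $k\ge1$, and abbreviate $N=N_k$, $\alpha=\alpha_k$ and $\rho=\rho_k$. The *level* $\ell(S)$ of a node is $k$ minus its distance from the root. For $0<\varepsilon<1$, put $R_S=\varepsilon^{-N_{\ell(S)}}$. If $T$ is a child of $S$, then
$$R_T^2/R_S=\varepsilon,\qquad R_T/R_S\to0\quad\text{as }\varepsilon\to0.$$

A *configuration* $Z$ consists of a splitter $U^S\in\mathcal C(S)$ for each internal node and a vector $v_T$ for each node other than the root. It is *strict* if all its splitters are strict. For each node $T$ other than the root, define
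$$g_T(z)=v_T\cdot z+\begin{cases}\max_{i\in T}U^T_i\cdot z,&T\text{ internal},\\ 0,&T\text{ a leaf with }\ell(T)\ge1,\\ \ln\sum_{i\in T}e^{B^T_i\cdot z},&T\text{ a leaf with }\ell(T)=0.\end{cases}$$
On a wall between $T$ and $T'$, let $\psi_F=g_T-g_{T'}$. Set
$$J(Z)=\sum_{S\text{ internal}}\ \sum_{F\text{ wall of }S}\frac1{\kappa_F(U^S)}\int_F\Big(\frac{\pi^2}6\mathbf 1_{\ell(S)=1}+\frac{\psi_F^2}2\Big)\varphi\,\mathrm dz,\tag{5}$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The constant in Result 3 is
$$\Gamma=\inf_Z\Big[J(Z)+\frac\rho2\|U^{\rm root}\|^2\Big].\tag{6}$$

This is a convex problem. If $T$ is internal and $Q$ is one of its children, then $\max_iU_i^T\cdot z=U_Q^T\cdot z$ on $\overline K_Q$. Hence $\psi_F(z)$ is affine in $Z$ for $z\in F$. Also, $\kappa_F$ is linear, and $(a+\psi^2/2)/\kappa$ is jointly convex in $(\psi,\kappa)$ for $a\ge0$.

Strict configurations have finite $J$, so $\Gamma<\infty$. Mixing any configuration with a small multiple of a strict one shows that the infimum may be taken over strict configurations.

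The terms of (5) come from a one-dimensional integral. Let $\sigma_1=\mathrm{sp}$, and let $\sigma_\ell(t)=\max(t,0)$ for $\ell\ge2$. Then
$$\int_0^\infty\big[\sigma_\ell(-\psi-\kappa s)+\sigma_\ell(\psi-\kappa s)\big]\,\mathrm ds=\frac1\kappa\Big(\frac{\pi^2}6\mathbf 1_{\ell=1}+\frac{\psi^2}2\Big).\tag{7}$$
For $\kappa>0$, differentiate in $\psi$ and use $\sigma_\ell(t)-\sigma_\ell(-t)=t$ and $\int_0^\infty\mathrm{sp}(-s)\,\mathrm ds=\pi^2/12$. For $\kappa=0$, the identity follows from our conventions. Note also that if $T$ is a child of $S$, then $\mathrm{sp}(R_Tt)/R_T\to\sigma_{\ell(S)}(t)$ uniformly in $t$.

**Lemma 4.** *For a strict configuration $Z$, let $W_\varepsilon$ have the rows*
$$w_i=\sum_{S\ni i,\ S\text{ internal}}R_SU_i^S+\sum_{T\ni i,\ T\ne\text{root}}R_Tv_T+B_i^{\mathrm{leaf}(i)}.$$
*Then $\limsup_{\varepsilon\to0}E(W_\varepsilon)/\varepsilon\le J(Z)$. Moreover, $\varepsilon^NW_\varepsilon$ is a polynomial in $\varepsilon$ with constant term $U^{\rm root}$.*

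*Proof.* The last claim is immediate. On each leaf, $W_\varepsilon$ is a common shift of the minimizer, so the leaf terms in (3) vanish.

Fix an internal node $S$ and an ordered pair of distinct children $T,T'$. Write $U_T^S-U_{T'}^S=\kappa\nu$ with $\kappa>0$ and $|\nu|=1$. Then $K_T\subset\{\nu\cdot x>0\}$. Terms common to all rows of $S$ cancel, so
$$h_T(x)-h_{T'}(x)=R_S\,\kappa\,\nu\cdot x+R_T\,\psi_\varepsilon(x).$$
Here the functions $\psi_\varepsilon$ are uniformly Lipschitz and converge pointwise to $\psi=g_T-g_{T'}$.

Substitute $x=z+(R_T/R_S)s\nu$ with $z\perp\nu$. This gives
$$\frac1\varepsilon\int_{K_T}\mathrm{sp}(h_{T'}-h_T)\,\varphi\,\mathrm dx=\int_{\nu^\perp}\!\int_0^\infty\mathbf 1_{K_T}(x)\,\frac{\mathrm{sp}\big(-R_T(\kappa s+\psi_\varepsilon(x))\big)}{R_T}\,\varphi(x)\,\mathrm ds\,\mathrm dz.$$
We have $\mathrm{sp}(Rt)/R\le\mathrm{sp}(t)$ for $R\ge1$. So for small $\varepsilon$, the integrand is dominated by the integrable function
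$$Ce^{-c|z|}\,\mathrm{sp}\big(C(1+|z|)-\kappa s/2\big).$$
Its upper limit is at most $\mathbf 1_{\overline K_T}(z)\,\sigma_{\ell(S)}(-\psi(z)-\kappa s)\,\varphi(z)$.

The set $\overline K_T\cap\nu^\perp$ equals $\overline K_T\cap\overline K_{T'}$. It is either null in $\nu^\perp$ or the closure of a wall. Apply the reverse Fatou lemma, sum over ordered pairs using the upper bound in (2), and use (7). ∎

Taking $\varepsilon$ to be a suitable multiple of $R^{-1/N}$ proves the upper bound in Result 2 for large $R$. Adjusting the constant covers all $R\ge1$.

**Lemma 5.** *For any sequence $\varepsilon\to0$ and any weights $W=W(\varepsilon)$,*
$$\liminf\Big[\frac{E(W)}\varepsilon+\frac\rho2\|\varepsilon^NW\|^2\Big]\ge\Gamma.$$

*Proof.* We may pass to a subsequence on which the bracket converges to its lower limit, and assume that this limit is finite. Then $E(W)\le C\varepsilon$ and $\|W\|\le CR_{\rm root}$. Applying Lemma 3 from the root downward gives $1+\Delta_S\le CR_S$ at every node.

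*Step 1: a limiting configuration.* Along a further subsequence, $(w_i-\bar w_S)/R_S\to U_i^S$ for each internal $S$. Since $r_S(W)$ is bounded and $R_S\to\infty$, we have $U^S\in\mathcal C(S)$. On each leaf $S$, the centered rows converge to $B^S$ by (3) and Lemma 1.

Consequently, $(h_T(z)-\bar w_T\cdot z)/R_T$ converges to the second summand in the definition of $g_T$, and is bounded by $C(1+|z|)$ in absolute value. By Lemma 2, $(f_F/R_T)_F$ is bounded in $\mathcal H_S$. So the linear traces of $(\bar w_T/R_T)_T$ are bounded, and along a subsequence they converge to the trace of some $(v_T)$. This defines a configuration $Z$ with $f_F/R_T\to\psi_F$ pointwise on every wall.

*Step 2: the cost of the walls.* Let $F$ be a wall of $S$. The gradient of $f_F$ is a convex combination of the differences $w_i-w_j$ with $i\in T$ and $j\in T'$. Hence $\nabla f_F/R_S\to\kappa_F(U^S)\nu$ uniformly, and
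$$\frac1{R_T}f_F\Big(z+\frac{R_T}{R_S}s\nu\Big)\to\psi_F(z)+\kappa_F(U^S)\,s.$$

Restrict $z$ to a compact subset of each wall and $s$ to a bounded interval. For small $\varepsilon$, the resulting slabs around the walls of $S$ are disjoint, and their two halves lie in the two adjacent cells. Integrate the lower bound in (2) over these slabs and apply Fatou's lemma. Then enlarge the compact sets and the interval, and use (7). This shows that $\liminf G_S/\varepsilon$ is at least the contribution of $S$ to (5).

Summing over $S$ gives $\liminf E(W)/\varepsilon\ge J(Z)$. Centering does not increase the norm, so $\liminf\|\varepsilon^NW\|\ge\|U^{\rm root}\|$. ∎

Finally, $\Gamma>0$. If $\|\varepsilon^NW\|\ge1$, the bracket in Lemma 5 is at least $\rho/2$. Otherwise it is at least a positive constant by the lower bound in Result 2. Lemma 4 transfers this uniform bound to $\Gamma$.

### A.4 Gradient Flow

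We now prove Result 3.

If $k=0$, the root is a leaf. The flow preserves the mean row, and its centered part stays in a compact convex sublevel set. By Lemma 1, the loss is strongly convex there. Hence $\|\nabla E\|^2\ge cE$ along the flow, which gives exponential decay.

Let $k\ge1$. Put $u=\ln\tau$, $\varepsilon=\tau^{-\alpha}$ and $X=\tau^{-\rho}W(\tau)=\varepsilon^NW(\tau)$. Since $\alpha+2\rho=1$,
$$\frac{\mathrm dX}{\mathrm du}=-\nabla H_u(X),\qquad H_u(X)=\frac{E(\varepsilon^{-N}X)}{\varepsilon}+\frac\rho2\|X\|^2.$$
Each $H_u$ is $\rho$-strongly convex. Lemma 5 gives $\liminf_{u\to\infty}H_u(X(u))\ge\Gamma$.

*Convergence of the weight.* Fix $\eta>0$ and a strict configuration whose value in (6) is less than $\Gamma+\eta$. Let $Y=\varepsilon^NW_\varepsilon$, with $W_\varepsilon$ from Lemma 4. Then $Y$ converges, $Y'=\mathrm dY/\mathrm du\to0$, and $\limsup H_u(Y)<\Gamma+\eta$.

For $\xi=\|X-Y\|^2$, strong convexity gives
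$$\tfrac12\xi'\le H_u(Y)-H_u(X)-\tfrac\rho2\xi+\|Y'\|\sqrt \xi.$$
Using $\|Y'\|\sqrt \xi\le\rho \xi/4+\|Y'\|^2/\rho$, we obtain for all large $u$
$$\tfrac12\xi'+\tfrac\rho4\xi+H_u(X)-\Gamma\le\eta.\tag{8}$$
Thus $\limsup \xi\le4\eta/\rho$. Since $Y$ converges and $\eta$ is arbitrary, $X$ converges to some $X_\infty$. The comparison paths do not depend on the initialization, so neither does the limit. The limit is a splitter because $r_{\rm root}(W(\tau))$ stays bounded.

*Convergence of the loss.* Fix $b>0$ and integrate (8) over $[u,u+b]$. This gives
$$\limsup_{u\to\infty}\int_u^{u+b}\big(H_s(X(s))-\Gamma\big)\,\mathrm ds\le b\eta+2\eta/\rho.$$
Since $\eta$ is arbitrary and $\liminf H_s(X(s))\ge\Gamma$, the integral tends to zero. The average of $\tau^\alpha E(W(\tau))$ over each such window in $u$ therefore tends to
$$c_*=\Gamma-\tfrac\rho2\|X_\infty\|^2.$$

The loss is nonincreasing. So $\tau^\alpha E$ at time $u$ is at least $e^{-\alpha b}$ times its average over $[u,u+b]$, and at most $e^{\alpha b}$ times its average over $[u-b,u]$. Letting $u\to\infty$ and then $b\to0$ gives $\tau^\alpha E\to c_*$.

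*The coefficient.* Apply Lemma 5 to $W(\tau)$ with $\varepsilon=\lambda\tau^{-\alpha}$. For every $\lambda>0$,
$$\frac{c_*}\lambda+\frac\rho2\lambda^{2N}\|X_\infty\|^2\ge\Gamma,$$
with equality at $\lambda=1$. The derivative vanishes there, so $c_*=\rho N\|X_\infty\|^2$. Hence
$$c_*=(1-\alpha)\Gamma>0,\qquad\frac{\|X_\infty\|^2}{c_*}=\frac{2N+1}{N^2}.$$
This proves Result 3. ∎

## Appendix B. Toy Model Examples

### B.1 Three Tokens

In any splitter of the vocabulary, $a_2-a_1$ and $a_3-a_1$ are parallel to $e_1$, while $a_2-a_3$ is parallel to $e_2$. Hence $a_2=a_3$. The root has children $\{1\}$ and $\{2,3\}$, and the second child splits again. So $k=2$ and $\inf L=0$.

Let $a$ and $b$ be the values of $\kappa$ on the upper and lower walls. The centered root splitter has squared norm $2a^2/3$. On the upper wall, $\pm\psi$ is $b|z|/2$ plus a linear function, which is optimally zero by symmetry. On the lower wall, the optimal $\psi$ is zero. With $\rho=3/7$, Equation (6) becomes
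$$\Gamma=\min_{a,b>0}\Big[\frac{a^2}7+\frac{b^2}{8\sqrt{2\pi}\,a}+\frac{\pi^2}{12\sqrt{2\pi}\,b}\Big].$$
The weighted AM–GM inequality with weights $(1/7,2/7,4/7)$ evaluates this minimum, with equality when the three terms are in the ratio $1:2:4$. Result 3 then gives Result 1. ∎

### B.2 Random Decision Trees

Almost surely, the normals along each branch are linearly independent, and so are any three normals. In particular, every token occurs.

Let $S$ be an internal node of the decision tree. The rows $\pm u_S$ form a splitter that separates its two subtrees. It remains to show that every splitter of $S$ is constant on each proper descendant $T$ of $S$. We use induction from the leaves.

Let $T$ be internal, with parent $P$. Suppose the splitter has constant rows $a_+$ and $a_-$ on the two subtrees of $T$. By independence along the branch, the open region routed to $P$ meets $u_P^\perp\cap u_T^\perp$. By independence of triples, we can choose a point $z$ in this intersection that lies on no other splitting hyperplane.

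Near $z$, one side of $u_P^\perp$ belongs to a single token $j$ in the sibling of $T$. The other side is divided by $u_T^\perp$ between the two subtrees of $T$. As in fact 3 of Appendix A.1, both $a_+-a_j$ and $a_--a_j$ are parallel to $u_P$, and $a_+-a_-$ is parallel to $u_T$. Therefore $a_+=a_-$.

The splitting tree is thus the decision tree, which proves Result 4(a). ∎

### B.3 Finite Temperature

Let $E$ be the excess loss for the given teacher, and let $W^*$ minimize $E(W)+\|W\|^2/(2\tau^*)$. Result 2 gives
$$E(W^*)\le C(\tau^*)^{-\alpha},\qquad\|W^*\|\asymp(\tau^*)^\rho.$$

The KL loss for the teacher $\mathrm{Softmax}(W^*x)$ is the Bregman divergence of $\langle h_{\rm root}\rangle$ at $W^*$. This function differs from $E$ by an affine term, and $\nabla E(W^*)=-W^*/\tau^*$. Hence
$$\mathrm{KL}(W)=E(W)-E(W^*)+\frac{\mathrm{Tr}\big(W^{*\top}(W-W^*)\big)}{\tau^*}.$$
In particular, $|\mathrm{KL}(W)-E(W)|\le C'(\tau^*)^{-\alpha}$ whenever $\|W\|\le C(\tau^*)^\rho$.

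Let $V(\tau)$ and $W(\tau)$ be the gradient flows from zero for $E$ and $\mathrm{KL}$, respectively. The gradients differ by the constant $W^*/\tau^*$. Monotonicity of $\nabla E$ therefore gives $\|W(\tau)-V(\tau)\|\le\tau\|W^*\|/\tau^*$. With Result 3, this yields $\|W(\tau)\|\le C\tau^\rho$ for $1\le\tau\le\tau^*$. Result 2 now gives
$$\mathrm{KL}(W(\tau))\ge c\,\tau^{-\alpha}-C(\tau^*)^{-\alpha}.$$
This is the required lower bound once $\tau/\tau^*$ is below a small constant.

For any fixed $U$, convexity gives $\frac{\mathrm d}{\mathrm d\tau}\frac12\|W-U\|^2\le\mathrm{KL}(U)-\mathrm{KL}(W)$. Integrating and using that the loss is nonincreasing, we get
$$\mathrm{KL}(W(\tau))\le\mathrm{KL}(U)+\frac{\|U\|^2}{2\tau}.$$
The choice $U=V(\tau)$ gives the upper bound $C\tau^{-\alpha}$. It follows that $E(W(\tau))\le C\tau^{-\alpha}$, so Result 2 gives $1+\|W(\tau)\|\ge c\,\tau^\rho$. This proves Result 4(b). ∎

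## Appendix C. Proof of the Limits on Faster Training

### C.1 Optimizers

Bounded increments give $\|W_t\|\le Ct$, so the lower bound follows from Result 2.

Along gradient flow, the Cauchy–Schwarz inequality gives
$$\int_\tau^{2\tau}\|\dot W\|\,\mathrm ds\le\sqrt{\tau E(W(\tau))}\le C\tau^\rho.$$
Summing over dyadic intervals, the arc length $t$ up to time $\tau\ge1$ is at most $C\tau^\rho$. Hence $E\le Ct^{-\alpha/\rho}=Ct^{-1/N}$. This proves Result 5(a). ∎

### C.2 Temperature Tuning

The upper bound follows by taking $\lambda=1$. For the lower bound, put $\varepsilon=\tau^{-\alpha}$ and $W=W(\tau)$, with $\tau$ large. Since $k\ge2$, Equation (4) and Result 3 give
$$\Delta_{S_{k-1}}(W)\ge c\,\varepsilon^{-N_{k-1}},\qquad\|W\|\le C\varepsilon^{-N_k}.$$
We may assume $E(\lambda W)\le\varepsilon$. Result 2 then forces $\lambda\ge c$. Applying (1) at the root gives
$$E(\lambda W)\ge\frac{c\,\lambda^2\varepsilon^{-2N_{k-1}}}{1+C\lambda\varepsilon^{-N_k}}\ge c'\varepsilon.$$
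This proves Result 5(b). ∎

### C.3 Token Hierarchy

Call a tree of token sets *admissible* if its root is the vocabulary, its leaves are single tokens, and the children of each internal node are the classes of equal rows of some splitter of that node.

A leaf of the splitting tree with two or more tokens has positive minimum loss, because that minimum is attained. So the splitting tree is admissible exactly when $\inf L=0$.

**Lemma 6.** *If an admissible tree of height $j$ exists, then the splitting tree is admissible and has height at most $j$.*

*Proof.* Cut both trees at distance $i$ from the root, keeping any earlier leaves. We claim that the partition from the splitting tree refines the other one. This holds for $i=0$.

For the inductive step, let a block $S$ of the first partition lie in a block $S'$ of the second. A splitter of $S'$ restricts to a splitter of $S$. It is therefore constant on each child of $S$, or on all of $S$ if $S$ is a leaf. This proves the claim. At $i=j$, both partitions consist of single tokens. ∎

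The loss of a hierarchical head is a sum over its internal nodes. The term at a node $P$ is a softmax cross-entropy whose labels are the children of $P$, restricted to inputs whose token lies in $P$. The terms have separate parameters, so their gradient flows decouple.

*Lower bound.* If the infimum of the head's loss is positive, there is nothing to prove. Otherwise every node problem has infimum zero.

The root problem is covered by Appendix A. Its splitting tree is admissible, so the input region of each child is a cell, up to a null set. By induction, every node problem is posed on an open convex polyhedral cone and has an admissible splitting tree. Let $r'\ge1$ be the largest height of these trees.

A splitter for a node problem becomes a splitter for the underlying tokens when its rows are repeated. Joining the splitting trees therefore gives an admissible tree for the teacher, of height at most $dr'$. Lemma 6 gives $k\le dr'$, so $r'\ge r$. By Result 3, a node problem of depth $r'$ contributes at least $c\,\tau^{-\alpha_{r'}}\ge c\,\tau^{-\alpha_r}$.

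*Upper bound.* From the teacher's splitting tree, keep the leaves and the nodes at distances $0,r,2r,\dots$ from the root. They define a head with at most $d$ levels. Each node problem is posed on a cell, and the omitted part of the tree gives it an admissible tree of height at most $r$. By Lemma 6 and Result 3, its loss is $O(\tau^{-\alpha_r})$. Summing over the finitely many nodes proves Result 5(c). ∎
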